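# Speed Limits of Moving Bumps with Synaptic Depression

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term depression (STD) can set the activity bump of a continuous attractor neural network (CANN) in motion. We ask how fast the bump can go in the model of Fung, Wong, Wang and Wu, which has Gaussian connections of range $a$, a quadratic firing rate, and divisive global inhibition of relative strength $\bar k$. We work on the line, without external input, with a recovery time $\tau_d$ at least as long as the synaptic time $\tau_s$. We prove that no bump moves faster than $2.04\,\bar k^{-1/3}$, in units of $a/\tau_s$, whatever the strength of depression. The exponent is sharp. As $\bar k\to0$ and $\tau_d/\tau_s\to\infty$, at any relative rate, the supremum of the speed over all depression strengths is asymptotic to

$$\min\Big\{\big(4\sqrt{2\pi}\,c_*^2/\bar k\big)^{1/3},\ c_*\mu_*^2(\tau_d/\tau_s)^2\Big\}.$$

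Here $c_*$ is the minimal speed of a parameter-free front equation, and $\mu_*$ is a critical parameter of the Sel'kov oscillator. In the same limit we construct fast bumps and find how their speed depends on the parameters. We do not address their stability.

## 1 Introduction

A CANN represents a continuous variable by the position of a localized bump of activity. When its synapses depress with use, the bump weakens the connections that support it and may move toward fresher ones [1, 2]. The resulting motion is a model for traveling waves in the cortex.

Fung, Wong, Wang and Wu [3, 4] studied this effect in a CANN with divisive global inhibition. Using simulations and a Gaussian approximation of the profile, they located the static, moving and silent phases. Wang et al. [5] later explored very weak inhibition on a ring. In a related model with spike-frequency adaptation, the Gaussian approximation gives a speed that does not depend on the inhibition [6].

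Rigorous results concern fields without divisive inhibition. Kilpatrick and Bressloff [2] treated depression with a step firing rate. Faye [7] proved the existence and stability of a pulse for a sigmoidal rate, an exponential kernel and slow depression, and Hastings [8] obtained two pulses in that setting. For slow linear feedback and more general kernels, see [9, 10]. The theorems in [7–10] fix the gain and take the feedback to be slow, and their fast pulses inherit the speed of a front without feedback.

How fast can depression drive a bump? With divisive inhibition the gain is not fixed, since it depends on all the activity in the network. A fast bump leaves a long wake, and the wake inhibits the front that creates it. To our knowledge, the resulting speed limit has not been determined, nor have moving bumps been proved to exist in the model of [3].

We answer the question on the line and without external input. First, inhibition imposes a cube-root speed limit, which holds for any modulation of the synaptic resources between zero and one. Second, in the limit of weak inhibition and slow recovery, STD attains this order of speed, and we find the exact constant for moving bumps. Third, recovery imposes a separate ceiling that is quadratic in $\tau_d/\tau_s$. In that limit the top speed is asymptotically the smaller of the two.

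## 2 The Model

We measure distance in units of $a$ and time in units of $\tau_s$, and multiply the synaptic input by $\rho J_0$, the product of neural density and coupling strength. Without external input, the model of [3] on the line becomes

$$\partial_tu=-u+J*(pr),\qquad r=\frac{u^2}{B},\qquad B=1+\kappa\int u^2\,dx,\tag{1}$$

$$\tau\,\partial_tp=1-p-\bar\beta\,pr .\tag{2}$$

Here $u$ is the synaptic input, $r$ the firing rate and $p$ the fraction of available resources, and

$$J(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad \kappa=\frac{\bar k}{8\sqrt{2\pi}},\qquad \tau=\frac{\tau_d}{\tau_s}.$$

The strengths $\bar k>0$ and $\bar\beta>0$ of inhibition and depression are those of [3]. We assume $\tau\ge1$ throughout, and write

$$\varepsilon=1/\tau,\qquad h=\tau/\bar\beta .$$

In the original variables $h=\rho^2J_0^2/(\beta\tau_s)$, which does not involve $\tau_d$.

### 2.1 Moving Bumps

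A *moving bump* of speed $v>0$ is a solution

$$u=hU(\xi),\qquad p=1-q(\xi),\qquad \xi=vt-x,$$

where $U$ and $q$ are $C^1$ and vanish at $\pm\infty$, $0\le q\le1$, and $U\in L^2$ is nonnegative and not identically zero. We do not require a single peak. Negative $\xi$ lies ahead of the bump. The profile equations are

$$vU'=-U+J*\sigma,\qquad vq'=-\varepsilon q+\sigma,\qquad \sigma=G(1-q)U^2,\tag{3}$$

and the effective gain $G=h/B$ satisfies

$$G\Big(1+\kappa h^2\int U^2d\xi\Big)=h.\tag{4}$$

Let $V(\bar k,\bar\beta,\tau)$ be the supremum of the speeds of all moving bumps, with $V=0$ if there are none.

### 2.2 Two Limiting Equations

The front of a fast bump will be described by

$$cQ'=(1-Q)(J*Q)^2,\qquad Q(-\infty)=0,\qquad Q(\infty)=1.\tag{5}$$

Let $c_*$ be the infimum of the $c>0$ for which (5) has a nondecreasing solution. We will show that it is attained and that $0<c_*\le\sqrt{e/8}<0.59$.

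The far end of the wake will be described by

$$\dot z=\mu-zy^2,\qquad \dot y=zy^2-y,\qquad\mu\ge0,\tag{6}$$

where $z$ and $y$ are the rescaled resources and activity. We will see that exactly one orbit comes from $y=+\infty$ within the region $z\ge0$, $zy<1$. Call $\mu$ *extinguishing* if this orbit stays in the region and has $y\to0$. Let $\mu_*$ be the supremum of the extinguishing values. We will show that $1/\sqrt2\le\mu_*\le e$.

System (6) is Sel'kov's oscillator [11], also known as the cubic autocatalator. The threshold $\mu_*$ is where its limit cycle is lost at infinity, an event studied in [12] and established rigorously in [13]. Its reported numerical value is $0.90032$ [14]. Our proofs do not use these facts.

## 3 Speeds of a CANN with Synaptic Depression

We state the results here and prove them in Section 4.

### 3.1 The Speed Limit

The first result does not use the form of the depression equation (2).

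**Theorem 1.** *Let $p(x,t)$ be any measurable function with values in $[0,1]$. Let $u$ solve (1) with $u(\cdot,0)=J*m$, where $m$ is a finite positive measure with $\int e^x\,dm<\infty$. Put*

$$V_0=\sqrt e\,\Big(\frac{4\sqrt2}{3\bar k}\Big)^{1/3}-1 .$$

*Then $u(x,t)\le Ce^{-(x-V_0t)}$ for all $x$ and all $t\ge0$, where $C$ depends only on $\bar k$ and $m$. Moreover, every moving bump satisfies*

$$v\le V_0<2.04\,\bar k^{-1/3}-1 .$$

The allowed initial states include the Gaussian bumps of the network without depression.

### 3.2 The Speed Law

Let $\hat v$ be the positive root of

$$\hat v\,\big(1+\tfrac12\kappa h^2\hat v\big)=c_*h.\tag{7}$$

**Theorem 2.** *Consider a sequence of parameters $(\bar k,\bar\beta,\tau)$ along which*

$$\hat v\to\infty,\qquad \limsup\ \hat v/\tau^2<c_*\mu_*^2 .$$

*Then moving bumps eventually exist, and $V/\hat v\to1$. There are moving bumps with $v/\hat v\to1$ whose profiles satisfy $U(vt)\to e^{-t}\mathbf 1_{t>0}$ in $L^2(dt)$.*

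These bumps are far from Gaussian. As the front passes, each neuron releases nearly all its resources, and its input jumps to about $h$. The input then decays freely, leaving a wake of length $v$. The front advances at speed about $c_*h/B$, and the wake contributes about $\kappa h^2v/2$ to $B$. Together these give (7).

The law is not monotone in the strength of depression. When the wake dominates $B$, the root $\hat v$ grows as $(\bar\beta/\tau\bar k)^{1/2}$. When $B\approx1$, it falls as $\tau/\bar\beta$. Its maximum occurs when the bracket in (7) equals 2, that is, when inhibition halves the gain.

### 3.3 The Top Speed

Let $V_{\max}(\bar k,\tau)=\sup_{\bar\beta>0}V(\bar k,\bar\beta,\tau)$.

**Theorem 3.** *There is an absolute constant $C$ such that $V_{\max}\le C\tau^2$ for all $\bar k>0$ and $\tau\ge1$. As $\bar k\to0$ and $\tau\to\infty$, at any relative rate,*

$$V_{\max}=(1+o(1))\min\Big\{\Big(\frac{4\sqrt{2\pi}\,c_*^2}{\bar k}\Big)^{1/3},\ c_*\mu_*^2\,\tau^2\Big\}.\tag{8}$$

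The second term has a different origin from the first. A high speed requires a high gain, and at too high a gain the recovering synapses keep the wake from ever falling silent.

## 4 Analysis

We use three standard devices: exponential moments for spreading speeds [15], the sliding method [16], and a fixed-point problem in which a normalization of the profile determines a parameter [17].

### 4.1 The Leading Edge

Fix $v,G>0$ and put $g=G/v$. For a continuous $U\ge0$ vanishing at $\pm\infty$, let $q$ be the unique bounded solution of

$$vq'=-\varepsilon q+\sigma,\qquad\sigma=G(1-q)U^2 .$$

Then $q\ge0$, $\sup q<1$ and $q(\pm\infty)=0$. Define

$$\widehat U=E_v*J*\sigma,\qquad E_v(\xi)=v^{-1}e^{-\xi/v}\mathbf 1_{\xi>0}.$$

The first equation of (3) says that $U=\widehat U$.

Since $\sigma=(vq'+q)-(1-\varepsilon)q$, we have $0\le E_v*\sigma=q-(1-\varepsilon)E_v*q$. Therefore

$$0\le J*q-\widehat U\le\frac1v\int_{-\infty}^{\xi}J*q,\qquad \widehat U<1,\qquad |\widehat U'|\le\|J'\|_1<1 .\tag{9}$$

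Both $e^{\xi/v}\widehat U$ and $e^{\xi/v}q$ are nondecreasing, and $p=1-q$ satisfies

$$p'\le 1/v-gU^2p.\tag{10}$$

Call $U$ a *subwave* if $0<U\le\widehat U$ and $e^{\xi/v}U$ is nondecreasing. Every moving bump is a subwave.

**Lemma 1.** *Let $U$ be a subwave.*

*(a) $U(\xi)=O(e^{\lambda\xi})$ for every $\lambda>0$.*

*(b) We have $g>1/2$. There is a first point $\xi_0$ where $gU=1/2$, and $\widehat U(\xi)\le2g\,e^{\xi-\xi_0}$ for all $\xi$.*

*(c) Let $Q$ be continuous, positive and nondecreasing from 0 to 1. Suppose that, wherever $Q<1$, it is $C^1$ and $cQ'\ge(1-Q)(J*Q)^2$. Then $v<cG$.*

*Proof.* Put $W(\xi)=\sup_{\eta\le\xi}U(\eta)$. Since $J*W^2$ is nondecreasing,

$$W\le G\,J*W^2,\qquad \max(W,\widehat U)\le g\int_{-\infty}^\xi J*W^2 .\tag{11}$$

(a) Let $\delta=\frac12e^{-\lambda^2/2}$. Since $W(-\infty)=0$ and $W\le1$, we have $GW^2\le\delta W+Ce^{\lambda\xi}$. Hence $W\le\delta J*W+C'e^{\lambda\xi}$. Iterating, and using $J*e^{\lambda\xi}=e^{\lambda^2/2}e^{\lambda\xi}$, gives $W\le2C'e^{\lambda\xi}$.

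(b) By (a), $K=\sup e^{-\xi}W$ is finite and positive. If $gU\le1/2$ everywhere, (11) gives $K\le\sqrt e\,K/2$, which is impossible. So $\xi_0$ exists, and $g>1/2$ because $U<1$.

Translate so that $\xi_0=0$. Then $gW^2\le\max(K/2,g)\,e^\xi$, so

$$\max(W,\widehat U)\le\sqrt e\,\max(K/2,g)\,e^\xi .$$

This forces $K\le\sqrt e\,g$, and the bound on $\widehat U$ follows.

(c) Suppose $v\ge cG$, and put $Q_s=Q(\cdot+s)$. By (9),

$$vq'\le-\varepsilon q+G(1-q)(J*q)^2 .$$

At a point where $q-Q_s$ attains a global maximum $d\ge0$, we therefore have

$$0=v(q-Q_s)'\le-\varepsilon q+G(1-q)\big[(J*q)^2-(J*Q_s)^2\big]\le-\varepsilon q+2Gd\,J*q.\tag{12}$$

Choose $\xi_-$ so that $2G\,J*q<\varepsilon$ on $(-\infty,\xi_-]$. Let $\mathcal S$ be the set of $s$ for which $Q_s\ge q$ on $[\xi_-,\infty)$. It is closed and contains all large $s$.

If $s\in\mathcal S$, then $Q_s>q$ everywhere. Indeed, a maximum $d>0$ would be attained to the left of $\xi_-$, at a point where $q>d$, contradicting (12). A point of contact with $d=0$ also contradicts (12).

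Since $Q_s-q\to1$ at $+\infty$ and $Q$ is uniformly continuous, $\mathcal S$ is also open. Thus $\mathcal S=\mathbb R$, which is absurd as $s\to-\infty$. ∎

Part (c) applies to every nondecreasing solution of (5). Such a solution is positive, because its derivative would be positive at a zero.

### 4.2 The Speed Limit

*Proof of Theorem 1.* Put

$$s=pr,\qquad N=\int u^2dx,\qquad H=\int e^xu\,dx .$$

Since $\int s\le1/\kappa$, the solution is bounded. Thus $\partial_tu\le C\,J*u$, and $H$ stays finite. By Duhamel's formula, $u(\cdot,t)$ is always the convolution of $J$ with a positive measure. This has two consequences.

First, $J*J\ge J/\sqrt2$, so $J*u\ge u/\sqrt2$. Hence

$$\int su\le\sqrt2\int u\,(J*s)=\sqrt2\,\big(\tfrac12\dot N+N\big).$$

Second, $e^xJ(x-x')$ is proportional to $J(x-x'-1)$. So the probability density $\nu=e^xu/H$ is a mixture of translates of $J$, and

$$\|\nu\|_\infty\le\frac1{\sqrt{2\pi}},\qquad \|\nu\|_{3/2}^3\le\|J\|_{3/2}^3=\frac{2}{3\sqrt{2\pi}} .$$

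By (1),

$$\dot H/H=-1+\sqrt e\,X,\qquad X=\int\nu\,\frac su\,dx .$$

Since $p\le1$, we have $(s/u)^3\le su/B^2$. Hölder's inequality now gives

$$X^3\le\|\nu\|_{3/2}^3\int\Big(\frac su\Big)^3\le\frac{2\sqrt2}{3\sqrt{2\pi}}\;\frac{\frac12\dot N+N}{(1+\kappa N)^2}.$$

We have $N/(1+\kappa N)^2\le1/(4\kappa)$, and the time integral of $\dot N/(1+\kappa N)^2$ is at most $1/\kappa$. Therefore

$$\int_0^tX^3\le\frac{4\sqrt2}{3\bar k}\,(t+2).$$

Applying Hölder's inequality in time, with $t^{2/3}(t+2)^{1/3}\le t+\frac23$, we obtain

$$\log\frac{H(t)}{H(0)}\le V_0t+\tfrac23(V_0+1).$$

Since $u\le e^{-x}H/\sqrt{2\pi}$, the first claim follows.

For a moving bump, $m$ has density $h(E_v*\sigma)(-x)$. It is finite because $U\in L^2$, and it has the required moment by Lemma 1(a). Evaluating the bound at $x=vt$ gives $v\le V_0$. ∎

### 4.3 The Height of a Fast Bump

**Lemma 2.** *Uniformly over moving bumps, as $v\to\infty$,*

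$$\sup U\to1,\qquad \int U^2d\xi\ge(1-o(1))\,v/2 .$$

*Proof.* Translate so that $\xi_0=0$. By Lemma 1(b),

$$\int_{-\infty}^0U\le\int_{-\infty}^0\min\Big(\frac1{2g},2ge^\xi\Big)d\xi=\frac{1+2\log 2g}{2g}\le2 .$$

By (3), $v(J*q-U)'=U-\varepsilon J*q\le U$. Hence

$$J*q-U\le(2+\xi)/v\qquad(\xi\ge0).\tag{13}$$

Suppose that $U\le1/8$ on $[0,18]$, and let $v$ be large. Since $e^{\xi/v}q$ is nondecreasing, $J*q\ge q/3$. So (13) gives $q\le1/2$ on $[0,18]$.

The function $w=gU$ satisfies $w'=-w/v+J*(pw^2)$. We keep only the part of the convolution over $[\xi,\xi+1]$, and use $\int_0^1J>0.34$ and the monotonicity of $e^{\xi/v}w$. This gives $w'\ge-w/v+w^2/6$ on $[0,17]$. Since $w(0)=1/2$, it follows that $w'\ge w^2/8$ there. Then $w$ blows up by $\xi=16$, a contradiction.

Thus $U>1/8$ somewhere in $[0,18]$, and so $U\ge1/10$ on $[18,2\sqrt v]$. There (10) gives $p'\le1/v-p/200$. Consequently $p\to0$ uniformly on $[\frac12\sqrt v,2\sqrt v]$, and $(J*q)(\sqrt v)\to1$. By (13), $U(\sqrt v)\to1$.

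The integral bound follows from $U(\sqrt v+\eta)\ge U(\sqrt v)e^{-\eta/v}$ for $\eta\ge0$. ∎

### 4.4 The Wake Equation

In the region $z\ge0$, $y>0$, $zy<1$, the variable $y$ decreases along (6). The orbits are graphs $z=Z(y)$ with

$$-Z'=F_\mu(Z,y):=\frac{\mu-Zy^2}{y(1-Zy)},\qquad \partial_ZF_\mu=\frac{\mu-y}{(1-Zy)^2}.$$

For $y>\mu$, the strip $0\le Z\le\mu/y^2$ is invariant as $y$ decreases. The solutions with $Z(n)=0$ increase with $n$ to a solution $Z_\mu$ on $(\mu,\infty)$.

This is the only solution in the region that is defined for all large $y$. Indeed, the distance between two such solutions tends to zero at infinity, and it cannot grow as $y$ decreases toward $\mu$.

Continue $Z_\mu$ to its maximal interval $(y_\mu,\infty)$ in the region, so that $0\le y_\mu\le\mu$. Throughout this interval $y^2Z_\mu\le\mu$, so $Z_\mu$ is monotone. If $y_\mu>0$, its graph ends on the hyperbola $zy=1$. The value $\mu$ is extinguishing exactly when $y_\mu=0$.

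**Lemma 3.**

*(a) $1/\sqrt2\le\mu_*\le e$.*

*(b) For each $\mu_0<\mu_*$ there is $M_0\ge1$ with the following property. If $0\le\mu\le\mu_0$, and a solution of (6) on the orbit $Z_\mu$ has $e^ty\to1$ as $t\to-\infty$, then $e^ty\le M_0$ for all $t$.*

*(c) Suppose $\mu>0$ and (6) has a solution on all of $\mathbb R$ with $z\ge0$ and $y>0$, such that $y(t)\le\mu/2$ for $t\ge0$. Then $\mu\le\mu_*$.*

*Proof.* Call $\bar Z$ a barrier if $0\le\bar Z<1/y$ and $-\bar Z'\ge F_\mu(\bar Z,y)$ on $(0,\infty)$. A barrier lies above the solutions with $Z(n)=0$, and hence above $Z_\mu$. Its existence therefore makes $\mu$ extinguishing.

(a) The function $1/(2y)$ is a barrier if $2\mu\le y+1/(2y)$ for all $y>0$. This holds for $\mu\le1/\sqrt2$.

Conversely, let $\mu>0$ be extinguishing. For $y<\mu$ we have $F_\mu\ge(\mu-y)/y$. Integrating over $[\mu/e,\mu]$ gives $\mu/e\le Z_\mu(\mu/e)<e/\mu$, so $\mu<e$.

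(b) Choose an extinguishing $\mu_1>\mu_0$, and put $\theta=\mu/\mu_1\le\mu_0/\mu_1<1$. Since $y^2Z_{\mu_1}\le\mu_1$,

$$F_\mu(\theta Z_{\mu_1},y)\le\theta F_{\mu_1}(Z_{\mu_1},y).$$

Thus $\theta Z_{\mu_1}$ is a barrier, and $yZ_\mu\le\theta$.

We use $Z_\mu\le\mu/y^2$ for $y\ge1$, and $-Z_\mu'\le\mu/((1-\theta)y)$ for $y\le1$. These give $\int_0^\infty Z_\mu\le3\mu/(1-\theta)$. Hence

$$\log(e^ty)=\int_{-\infty}^tzy\,dt'\le\int_0^\infty\frac{Z_\mu\,dy}{1-yZ_\mu}\le\frac{3\mu_0}{(1-\mu_0/\mu_1)^2}.$$

(c) On the hyperbola $zy=1$ we have $\frac{d}{dt}(zy)=y(\mu-y)$. For $t\ge0$ we have $\dot z+\dot y\ge\mu/2$, so $z\to\infty$. If $zy\ge1$ at some $t\ge0$, this inequality persists. Then $y$ is nondecreasing and $\dot y/y\to\infty$, contradicting $y\le\mu/2$. So $zy<1$ for $t\ge0$, and $y\to0$.

Suppose $y_\mu>0$. For large $t$ the solution lies in

$$\Omega=\{0<y\le y_\mu,\ 0\le z<1/y\}\cup\{y>y_\mu,\ 0\le z<Z_\mu(y)\}.$$

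By uniqueness, it cannot have entered $\Omega$ through the orbit $Z_\mu$ or through the equilibrium $(z,y)=(1/\mu,\mu)$. It cannot have entered through the hyperbola at $y<\mu$, where the flow points outward. So it lies in $\Omega$ at all times, and both coordinates are monotone.

As $t\to-\infty$, the coordinate $y$ cannot tend to infinity, by the uniqueness of $Z_\mu$. Hence the solution tends to the equilibrium. This point lies in the closure of $\Omega$ only if $y_\mu=\mu$, in which case the orbit $Z_\mu$ tends to it in forward time.

The linearization at the equilibrium has trace $1-\mu^2$ and determinant $\mu^2$. For $\mu\ne1$ it is a sink or a source, so it cannot be both limits. For $\mu=1$ the eigenvalues are $\pm i$, which excludes a monotone approach. Thus $y_\mu=0$. ∎

### 4.5 The Solution of the Fast Bumps

We now prove the existence part of Theorem 2. We first solve a problem in which the profile is capped both ahead and behind, and then show that neither cap is active.

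Fix $M\ge2$ and put $A=800e^{2000}$. In Steps 1–3, $\hat v$ may be any sufficiently large number, and $h,\kappa>0$ and $\varepsilon\in(0,1]$ are arbitrary. These steps assume nothing about $c_*$.

**Step 1: a capped problem.** Let $\mathcal K$ be the set of 1-Lipschitz functions with

$$0\le U\le\min\{Ae^\xi,\,1,\,Me^{-\xi/(2\hat v)}\},\qquad U\ge1/20\ \text{ on }[-1,0].$$

It is nonempty, convex, and compact in the uniform norm.

Take $(U,v)\in\mathcal K\times[\hat v/2,2\hat v]$, and define $q$ as in Section 4.1. The value $q(0)$ is continuous and strictly increasing in $g$, and it vanishes at $g=0$. By (10), $p(0)\le e^{-g/400}+1/v$. So there is a unique $g\in(0,400)$ with $q(0)=1/2$.

With this $g$, map $(U,v)$ to

$$U_{\rm new}=\min\{\widehat U,\ Ae^\xi,\ Me^{-\xi/v}\},\qquad v_{\rm new}=\Pi\Big(\frac{h}{g\,(1+\kappa h^2\int U^2)}\Big),$$

where $\Pi$ is the nearest-point projection onto $[\hat v/2,2\hat v]$.

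We check that $U_{\rm new}\in\mathcal K$. The upper bound and the Lipschitz bound follow from (9), since each cap has slope at most 1 in absolute value where it is below 1. Next, $q\le\min(1,200A^2e^{2\xi})$, so (9) gives

$$0\le J*q-\widehat U\le C(1+\xi_+)/v.\tag{14}$$

Also $q(\eta)\ge\frac12e^{-\eta/v}$ for $\eta\ge0$. On $[-1,0]$ this yields $\widehat U\ge\frac12\int_1^\infty J-o(1)>1/20$, as required.

The map is continuous, by dominated convergence and the uniqueness of $g$. Schauder's theorem gives a fixed point $(U,v)$. Its profile is a subwave with $G=gv$.

**Step 2: the cap ahead is inactive.** Lemma 1(b) gives $1/2<g<400$ and $U(\xi_0)>1/800$. Suppose $\xi_0<0$. Then $|\xi_0|\le\log(800A)$. For large $v$, the monotonicity of $e^{\xi/v}U$ gives $gU^2\ge1/2000$ on $[\xi_0,0]$. By (10),

$$\tfrac12=p(0)\le e^{-|\xi_0|/2000}+\frac{\log(800A)}{v}.$$

Thus in all cases $\xi_0\ge-2000$, and Lemma 1(b) gives $\widehat U\le Ae^\xi$. Therefore

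$$U=\min\{\widehat U,Me^{-\xi/v}\}.\tag{15}$$

**Step 3: the front.** Let $\hat v\to\infty$. Along a subsequence, $1/g\to c\in[1/400,2]$, and the uniformly Lipschitz functions $q$ converge locally uniformly to some $Q$.

By (15), $U=\widehat U$ for $\xi\le v\log2$. So (14) gives $U\to J*Q$ locally uniformly, and $cQ'=(1-Q)(J*Q)^2$. Moreover $0\le Q\le\min(1,Ce^{2\xi})$ and $Q(0)=1/2$. Hence $Q$ is nondecreasing and solves (5).

By Lemma 1(c), $1/g$ is smaller than every speed for which (5) has a nondecreasing solution. Thus $c=c_*$. In particular $c_*$ is positive and attained, and

$$g\to1/c_* .\tag{16}$$

Lemma 1(c) now also shows that every moving bump satisfies

$$v<c_*G.\tag{17}$$

Finally, take $Q=\min(1,e^{\xi/\sqrt2})$. Wherever $Q<1$, it satisfies $(1-Q)(J*Q)^2\le\sqrt e\,Q/4=\sqrt{e/8}\;Q'$. Lemma 1(c) and (16) give $c_*\le\sqrt{e/8}$.

**Step 4: the wake and the speed.** Now take the sequence in Theorem 2. Put

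$$\mu_0=\limsup\big(\hat v/(c_*\tau^2)\big)^{1/2}<\mu_*,\qquad M=M_0+1,$$

with $M_0$ from Lemma 3(b). Constants may now depend on $M$ and on the sequence. We have $G\to\infty$, and $\mu:=\varepsilon\sqrt G$ is bounded.

Regard the profiles as functions of $t=\xi/v$, and write $J_v(t)=vJ(vt)$. Then $\dot p=\varepsilon q-\sigma$, and

$$U=e^{-t}\min(Y,M),\qquad Y(t):=e^t\widehat U=\int_{-\infty}^te^{s}(J_v*\sigma)(s)\,ds.$$

For $t\ge0$ we have $U\ge e^{-t}/20$, so $\dot p\le\varepsilon-Ge^{-2t}p/400$. By comparison,

$$p(t)\le\exp\Big(-\frac{G(1-e^{-2t})}{800}\Big)+\frac{400\,\varepsilon e^{2t}}{G}.$$

Put $t_0=G^{-1/2}$. Then $p(t_0)\to0$, and

$$\sigma(t)\le M^2\big(Ge^{-\sqrt G/800}+400\varepsilon\big)\le C/\sqrt G\qquad(t\ge t_0).\tag{18}$$

Split $\sigma=\sigma_1+\sigma_2$, where $\sigma_1=\sigma\mathbf 1_{t\le t_0}$, and split $Y=Y_1+Y_2$ accordingly. We have

$$\int\sigma_1=q(t_0)+\varepsilon\int_{-\infty}^{t_0}q\,dt\to1 .$$

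This mass concentrates at 0, because $\sigma\le GA^2e^{2vt}$ and $t_0\to0$. Also $Y_1(\infty)\le e^{t_0+1/(2v^2)}\int\sigma_1$. Hence $Y_1\to1$ uniformly on $[\delta,\infty)$ for each $\delta>0$. By (18), $Y_2(t)\le Ce^t/\sqrt G$.

Dominated convergence now gives $U\to e^{-t}\mathbf 1_{t>0}$ in $L^2(dt)$. In particular $\int U^2d\xi=(1+o(1))\,v/2$. With (16), the fixed-point equation for $v$ reads

$$v=\Pi\big((1+o(1))f(v)\big),\qquad f(v)=\frac{c_*h}{1+\kappa h^2v/2}.$$

The function $f$ is decreasing and $f(\hat v)=\hat v$. It follows that $v/\hat v\to1$. So the projection is eventually inactive, and (4) holds exactly. Moreover $\limsup\mu\le\mu_0$.

**Step 5: the cap behind is inactive.** Put $T=\frac12\log G$, and define

$$z(t)=\sqrt G\,p(T+t),\qquad y(t)=\sqrt G\,U(T+t)=e^{-t}\min\{Y(T+t),M\}.$$

Then $zy^2=\sqrt G\,\sigma(T+\cdot)$ and $\dot z=\mu(1-z/\sqrt G)-zy^2$. For $t\ge t_0-T$, (18) gives $zy^2\le C$. Since $y\ge e^{-t}/20$ there, we also have $z\le Ce^{2t}$. Furthermore, locally uniformly in $t$,

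$$Y(T+t)=1+o(1)+\int_{-\infty}^te^s\,J_v*\big(zy^2\mathbf 1_{(t_0-T,\infty)}\big)(s)\,ds .$$

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\mu\to\mu_\infty\le\mu_0$ and $(z,y,Y(T+\cdot))$ converges locally uniformly. The limit $(z,y,\widetilde Y)$ satisfies

$$\dot z=\mu_\infty-zy^2,\qquad \widetilde Y=1+\int_{-\infty}^te^szy^2\,ds,\qquad y=e^{-t}\min(\widetilde Y,M),\qquad zy^2\le C .$$

On the half-line where $\widetilde Y<M$, it solves (6). As $t\to-\infty$ we have $e^ty\to1$ and $zy\to0$, so it lies on the orbit $Z_{\mu_\infty}$. Lemma 3(b) gives $\widetilde Y\le M_0$ on this half-line, which is therefore all of $\mathbb R$.

It remains to control late times before the limit is taken. For $t\ge0$ we have $z\le C(1+t)$ and $y\le Me^{-t}$, so $e^tzy^2\le C(1+t)e^{-t}$. Dominated convergence gives

$$Y(\infty)=e^{1/(2v^2)}\int e^t\sigma\,dt\ \longrightarrow\ \widetilde Y(\infty)\le M_0<M .$$

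Since $Y$ is nondecreasing, eventually $Y<M$ everywhere. Thus $U=\widehat U$, and the fixed point is an exact moving bump.

*Completion of the proof of Theorem 2.* Consider any sequence of moving bumps with $v\to\infty$, with no restriction on the parameters. By (4), (17) and Lemma 2,

$$c_*h>v\big(1+(1-o(1))\tfrac12\kappa h^2v\big).$$

Comparison with (7) gives

$$v\le(1+o(1))\,\hat v.\tag{19}$$

Together with the construction, this proves $V/\hat v\to1$. ∎

### 4.6 The Top Speed

**Lemma 4.** *There are absolute constants $v_1$ and $C$ such that every moving bump with $v\ge v_1$ has $G\le C\tau^2$. Along any sequence of moving bumps with $v\to\infty$, we have $\limsup G/\tau^2\le\mu_*^2$.*

*Proof.* We again use $t=\xi/v$, so that $\dot U=-U+J_v*\sigma$. For $v\ge1$ we have $\int_0^1J_v>0.34$, and $e^3/0.34<60$. Duhamel's formula therefore gives

$$\int_t^{t+2}\sigma\le60\,U(t+3).\tag{20}$$

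By Lemma 2, $\sup U>1/2$ for large $v$. Put the origin at the last time when $U=\varepsilon/240$. Then (20) gives $\int_0^2\sigma\le\varepsilon/4$. For $1\le t\le2$,

$$p(t)\ge1-e^{-\varepsilon t}-\int_0^t\sigma\ge\frac\varepsilon4,\qquad U(t)\ge\frac{\varepsilon}{240e^2}.$$

Inserting these bounds in $\int_1^2GpU^2\le\varepsilon/4$ gives $\varepsilon^2G\le(240e^2)^2$. This is the first claim.

For the second claim, suppose that $\mu=\varepsilon\sqrt G\to\mu_\infty>0$ along a subsequence. By Lemma 1(b), $G\to\infty$. Set $z=\sqrt G\,p$ and $y=\sqrt G\,U$, and move the origin to the last time when $y=\mu_\infty/2$. Then

$$\dot z=\mu(1-z/\sqrt G)-zy^2,\qquad \dot y=-y+J_v*(zy^2).$$

Since $e^ty$ is nondecreasing, $y\le\frac12\mu_\infty\max(1,e^{-t})$ everywhere, and $y\ge\frac12\mu_\infty e^{-t}$ for $t\ge0$. By (20),

$$\int_t^{t+2}zy^2\le C\max(1,e^{-t}).\tag{21}$$

This bounds $\int_0^2z$, and it bounds the variation of $z$ on each compact interval. So $z$ and $zy^2$ are locally uniformly bounded. By (21), the contribution to $J_v*(zy^2)$ from distances greater than 1 tends to zero locally uniformly.

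Thus $z$ and $y$ are locally uniformly Lipschitz. A further subsequence converges to a solution of (6) on $\mathbb R$ with parameter $\mu_\infty$. The limit has $z\ge0$ and $y(0)=\mu_\infty/2$, hence $y>0$. It also has $y\le\mu_\infty/2$ for $t\ge0$. Lemma 3(c) gives $\mu_\infty\le\mu_*$. ∎

*Proof of Theorem 3.* The bound $V_{\max}\le C\tau^2$ follows from Lemma 4, (17) and $\tau\ge1$.

Since $1+\frac12\kappa h^2\hat v\ge h\sqrt{2\kappa\hat v}$, equation (7) implies

$$\hat v\le v_\kappa:=\Big(\frac{c_*^2}{2\kappa}\Big)^{1/3}=\Big(\frac{4\sqrt{2\pi}\,c_*^2}{\bar k}\Big)^{1/3},$$

with equality at $h=2v_\kappa/c_*$. By (19), (17) and Lemma 4, any sequence of moving bumps with $v\to\infty$ satisfies

$$v\le(1+o(1))\min\{v_\kappa,c_*\mu_*^2\tau^2\}.$$

This gives the upper bound in (8).

For the lower bound, note that $\hat v$ is continuous in $h$ and tends to 0 as $h\to0$. So it takes every value in $(0,v_\kappa]$. Given $\delta\in(0,1)$, choose $\bar\beta$ so that

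$$\hat v=(1-\delta)\min\{v_\kappa,c_*\mu_*^2\tau^2\}.$$

Theorem 2 supplies moving bumps of speed $(1+o(1))\hat v$. Letting $\delta\to0$ proves (8). ∎

## 5 Conclusions and Discussions

We have found two limits on the speed of a freely moving bump on the line. Divisive inhibition gives a limit of order $\bar k^{-1/3}$, which no modulation of the resources between zero and one can exceed. Recovery from depression gives a limit of order $(\tau_d/\tau_s)^2$. For weak inhibition and slow recovery, moving bumps asymptotically attain the smaller limit, with the constants in (8).

The two limits arise in different parts of the wave. The first is set by the early wake, which supplies the inhibition. The second is set at the far end of the wake, where the activity has fallen by a factor of order $\tau_d/\tau_s$. By Lemma 4, a fast bump needs $\bar\beta B\ge(\mu_*^{-2}-o(1))\,\tau_s/\tau_d$. This is the order of depression at which Wang et al. [5] found uniform firing and homogeneous spikes on a ring.

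Several questions remain open. We have not proved that the fast bumps are stable, or that a transient stimulus selects them. The error terms in Theorems 2 and 3 come without useful rates, so at moderate parameters the quantitative statement is Theorem 1. We have also not determined the best constant for general time-dependent activity, which might spread faster in bursts than at a constant speed. Finally, on a ring a fast bump can meet its own trail of depleted synapses, and that case requires a separate analysis.
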